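# The Detection Boundary of Eigenvector Localization Tests for a Hidden Subgraph in Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Eigenvector $L^1$-norms and other measures of localization are used to look for subgraphs that produce no outlying eigenvalue. We determine what this whole family of tests can achieve when the edge weights are Gaussian. The subgraph has $m$ of the $n$ vertices, with $n^\kappa\le m\le n^{1-\kappa}$, and its strength $\theta$ is scaled so that the spectral threshold is $1$. A test may use the sorted absolute entries of all $n$ eigenvectors, observed with polynomially small noise. Alternatively, it may use noise-free localization scores of up to $n^c$ bits for all but a polynomially small fraction of the eigenvectors.

For fixed $\theta<1$, these data add nothing to the eigenvalues, in total variation. Their own detection boundary is $1-\theta\asymp m^{-2/5}$ for $m\le n^{5/6-\kappa}$, and $\theta-1\asymp m^{1/2}n^{-3/4}$ for $m\ge n^{5/6+\kappa}$. A sum of $L^1$-norms attains the boundary in both ranges.

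**Index Terms**

Subgraph detection, eigenvector localization, spiked random matrices, Haar measure

## 1 Introduction and Notation

We consider the problem of deciding whether a weighted random graph contains a small subgraph with heavier edges, using the localization of its eigenvectors. Miller, Bliss and Wolfe [2, 3] proposed to scan many eigenvectors of the modularity matrix for an unusually small $L^1$-norm. Their aim was to find anomalies that do not stand out in the leading components. Kadavankandy, Cottatellucci and Avrachenkov [1] analysed the $L^1$-norm of the dominant eigenvector of an Erdős–Rényi (ER) graph far above the spectral threshold. They expected the presence of much weaker subgraphs to be detectable as well.

There is a reason to hope that localization does this. Below the threshold every eigenvector still feels the subgraph, since the variance of its overlap with the subgraph typically changes by a constant factor. See [7] for this effect in sample covariance matrices. A test can try to pool these $n$ effects through any norm, participation ratio, entropy or histogram.

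Existing lower bounds do not cover such tests. Montanari, Reichman and Zeitouni [4] proved that, in Gaussian noise, the *eigenvalues* allow no reliable detection below the threshold. Chen and Li [5] showed that low-degree hardness rules out eigenvalue tests but does not rule out eigenvector tests. Nagda and Wein [6] showed that eigenvalue statistics are optimal among efficient tests, conditionally on a hardness conjecture and for priors that do not change with $n$.

Under the null hypothesis, order statistics and extremes of eigenvector entries are understood [9, 10]. A $p\times q$ block of a Haar matrix is close in total variation to a Gaussian matrix when $pq=o(n)$ [11]. Our question concerns the joint law of statistics that involve all $n^2$ entries.

We make three contributions.

- We show that the slightly noisy histograms of absolute entries of all $n$ eigenvectors are asymptotically independent of one another and of the eigenvalues. For fixed strength below the threshold, their law does not depend on the hypothesis. This extends the impossibility theorem of [4] to localization tests.
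- We find the strength at which these data become informative. For subgraphs polynomially smaller than $n^{5/6}$ it lies below the spectral threshold, by a margin that vanishes but is polynomially wider than the critical window of the top eigenvalue.
- We show that a sum of $L^1$-norms attains this boundary, so no other measure of localization improves its order.

Like [4], we work with Gaussian weights, and we prove nothing for Bernoulli edges. Our lower bounds require a small loss of information, specified in Section 2, and some such loss is necessary.

The proof borrows two ideas. One is the comparison of noise with erasures, due to Samorodnitsky [12] and extended by Polyanskiy and Wu [13]. The other is the harmonic analysis of random subspaces, as in Klartag and Regev [14]. The main new step is Lemma 7, which limits how strongly a permutation-invariant harmonic can depend on the planted direction.

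**Notation:**

Vectors and matrices are bold. Constants $c,C>0$ may change from line to line, and $n$ is large. "W.h.p." means with probability tending to one. We write $D$ for relative entropy and $\varpi$ for the uniform law on the unit sphere of $\mathbb R^n$. A function is *symmetric* if it is invariant under permutations and sign changes of the coordinates. The *profile* of a vector is the sorted list of the absolute values of its entries.

The variable $\zeta_N$ is one coordinate of a uniform unit vector in $\mathbb R^N$. It satisfies $\|\zeta_N\|_{L^h}\le\sqrt{h/N}$ for $h\ge1$.

Section 2 states the problem. Section 3 gives the algorithm, the main theorems and their proofs. Section 4 specializes them to the hidden clique, and Section 5 concludes.

## 2 The subgraph detection problem and Problem Statement

Let $\mathbf W$ be a symmetric Gaussian matrix with independent centered entries, of variance $1/n$ above the diagonal and $2/n$ on it. Let $S$ be a uniformly random set of $m$ vertices and $\mathbf v=\mathbf 1_S/\sqrt m$. For $\theta\ge0$ we test

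$$\mathcal H_0:\ \boldsymbol{\mathcal A}=\mathbf W,\qquad \mathcal H_1:\ \boldsymbol{\mathcal A}=\theta\mathbf v\mathbf v^T+\mathbf W. \tag{1}$$

This is the Gaussian counterpart of the modularity matrix in [1]. Background density $p_b$ and excess density $\delta_p$ correspond to $\theta=m\delta_p/\sqrt{np_b(1-p_b)}$.

Let $\boldsymbol\lambda=(\lambda_1\ge\dots\ge\lambda_n)$ be the eigenvalues. Let $\mathbf U=[\mathbf u_1\cdots\mathbf u_n]$ hold the eigenvectors, with independent random signs. Put $w_k=\langle\mathbf u_k,\mathbf v\rangle$ and $a_k=\sqrt n\,w_k$.

Fix $\kappa>0$ and assume $m\ge n^\kappa$. Set $\Gamma=(m^2n)^{1/4}$ and choose a loss parameter $\varepsilon$ with

$$\max(1/m,\ \Gamma/n)\log^2n\le\varepsilon\le1/2. \tag{2}$$

The left side is polynomially small, and it is at least $n^{-1/2}\log^2n$. Put $M=\min(m,\varepsilon n)$. We allow two kinds of *localization data* $(T_k)$.

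**(P) Noisy profiles of all eigenvectors.** Each $\mathbf u_k$ is moved to $\tilde{\mathbf u}_k$ by an independent Brownian motion on the sphere, run for the time at which $\mathbb E\langle\mathbf u_k,\tilde{\mathbf u}_k\rangle=1-\varepsilon$. Then $T_k$ is the profile of $\tilde{\mathbf u}_k$.

**(S) Noise-free scores of almost all eigenvectors.** The statistician fixes a set $E$ of at least $\varepsilon n$ indices to omit. For $k\notin E$, $T_k=f_k(\mathbf u_k)$, where $f_k$ is any fixed symmetric Borel function with at most $2^{M/\log^2n}$ values.

A *localization test* is any function of these data, with no limit on computation. We call such tests *powerless* if the total variation distance between the laws of the data under $\mathcal H_0$ and $\mathcal H_1$ tends to zero.

*Note:* Exact profiles reveal too much. Almost surely $\langle\mathbf u_1,g\mathbf u_k\rangle\neq0$ for every $k>1$ and every signed permutation $g\ne\pm\mathbf I$. Orthogonality therefore realigns exact profiles. Together with $\boldsymbol\lambda$ they determine $\boldsymbol{\mathcal A}$ up to a signed relabelling, and for $m\le n^{1-\kappa}$ exhaustive search then detects every fixed $\theta>0$.

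## 3 Algorithm and Analysis

The following test reduces to the statistic of [1] when $K=1$. Write $\mu_{(0)}=\sqrt{2n/\pi}$.

**Algorithm: Subgraph detection by pooled $L^1$-norms**

- *Input*: $\boldsymbol{\mathcal A}$, an integer $K$, and a fixed false alarm level $p_{FA}$.
- Compute $\chi_K=\sum_{k\le K}\|\mathbf u_k\|_1$.
- Set $\tau=K\mu_{(0)}-\sqrt{C_*K/p_{FA}}$, with $C_*$ the absolute constant of Proposition 2.
- Declare $\mathcal H_1$ if $\chi_K<\tau$, and $\mathcal H_0$ otherwise.

In (P) the algorithm uses $\tilde{\mathbf u}_k$. In (S) it rounds each norm up to a multiple of $1/n$. We say that it *succeeds* if its false alarm probability is at most $p_{FA}$ and its detection probability tends to one.

**Theorem 1** *(Detection boundary) Let $n^\kappa\le m\le n^{1-\kappa}$ and assume (2). The following hold for both (P) and (S).*

*(a) Let $m\le n^{5/6-\kappa}$. If $(1-\theta)m^{2/5}\to+\infty$, localization tests are powerless. If $\limsup\,(1-\theta)m^{2/5}\le0$, the algorithm succeeds for a suitable $K$.*

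*(b) Let $m\ge n^{5/6+\kappa}$. If $\limsup\,(\theta-1)n^{3/4}m^{-1/2}\le0$, localization tests are powerless. If $(\theta-1)n^{3/4}m^{-1/2}\to+\infty$, the algorithm succeeds with $K=1$.*

The second theorem also gives the test the spectrum and an exact spectral embedding.

**Theorem 2** *(The eigenvalues are sufficient) Fix $\theta<1$, let $m\ge n^\kappa$ and assume (2). Let $R$ be a fixed index set with $|R|=o(\min(m,n/m))$, disjoint from $E$ in case (S). Consider any test based on $\boldsymbol\lambda$, the eigenvectors $\mathbf U_R=(\mathbf u_k)_{k\in R}$, and the data (P) or (S).*

*There is a randomized test based on $\boldsymbol\lambda$ alone with the same two error probabilities, up to $o(1)$. In particular, if the false alarm probability tends to zero, so does the detection probability. For $R=\emptyset$ this holds for every unit spike $\mathbf v$ with $\|\mathbf v\|_\infty^2\le1/m$.*

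The impossibility statements are proved in Section 3.2.1, and the success of the algorithm in Section 3.2.2. Except where we average over $S$, we treat $\mathbf v$ as fixed.

### 3.1 Spectral statistics under $\mathcal H_0$

Under $\mathcal H_0$ the matrix $\mathbf U$ is Haar distributed. Its columns are strongly dependent, but the dependence disappears once each is slightly perturbed and sorted.

**Proposition 1** *Let $n^{-1/2}\log^2n\le\varepsilon\le1/2$. The $n$ noisy profiles (P) of a Haar orthogonal matrix are within $o(1)$ in total variation of the profiles of $n$ independent uniform unit vectors.*

This is Theorem 3 below with $\theta=0$, $m=\sqrt n$ and $\mathbf v=\mathbf 1/\sqrt n$.

Let $\lambda_k^0$ be the eigenvalues of $\mathbf W$, let $\bar\lambda_k$ be the semicircle quantiles, and put $\hat k=\min(k,n+1-k)$. We use the rigidity theorem [15]. For every fixed $\xi>0$, w.h.p.

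$$|\lambda_k^0-\bar\lambda_k|\le n^{\xi-2/3}\hat k^{-1/3}\quad\text{for all }k,$$

and the eigenvalue counting function is uniformly within $n^\xi$ of its semicircle value.

Call $\eta$ *admissible* if $n^{-1/3+c}\le\eta\le1$ for a fixed $c>0$. For $t=1-\eta$ put

$$V_t(x)=\frac1{1-tx+t^2}=\frac1{\eta^2+t(2-x)}.$$

**Lemma 1** *For admissible $\eta$, w.h.p.*

$$\sum_kV_t(\lambda_k^0)=n+o(\sqrt{n/\eta}),\qquad\sum_kV_t(\lambda_k^0)^2\asymp n/\eta. \tag{3}$$

*If also $\eta\le1/2$, then $\mathbf v^T(t+t^{-1}-\mathbf W)^{-1}\mathbf v=t(1+o_p(\eta))$.*

*Proof:* The function $V_t$ generates the orthonormal polynomials of the semicircle law. So its first two moments under that law are $1$ and $1/(1-t^2)$. By rigidity the errors in the two sums are $O(n^\xi\eta^{-2})$ and $O(n^\xi\eta^{-4})$. Taking $\xi$ small gives (3).

The quadratic form equals $t\sum_k\omega_k^2V_t(\lambda_k^0)$. Here $\boldsymbol\omega\sim\varpi$ lists the coordinates of $\mathbf v$ in the eigenbasis of $\mathbf W$, and it is independent of the eigenvalues. The conditional variance of the sum is $O(1/(n\eta))=o(\eta^2)$. $\square$

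### 3.2 Eigenvalue and eigenvector properties under $\mathcal H_1$

The likelihood ratio for a given $\mathbf v$ is proportional to $\exp(\frac{n\theta}2\mathbf v^T\boldsymbol{\mathcal A}\mathbf v)$. Hence, given $\boldsymbol\lambda$,

$$\mathbf w\ \text{ has density proportional to }\ \exp\Big(\frac{n\theta}2\sum_k\lambda_kw_k^2\Big)\ \text{ with respect to }\varpi. \tag{4}$$

Given $(\boldsymbol\lambda,\mathbf w)$, the matrix $\mathbf U$ is uniform on $\{\mathbf U:\mathbf U^T\mathbf v=\mathbf w\}$.

Estimates like the next ones appear in [7, 8]. We include a proof because we need (i) without a factor $n^\xi$.

**Lemma 2** *Let $\eta$ be admissible.*

*(i) Let $\theta=1-\eta$ and $\sigma_k^2=V_\theta(\lambda_k)$. W.h.p. $1/5\le\sigma_k^2\le2\eta^{-2}$ for all $k$. Moreover, uniformly over sets $R$ of a given size $o(n\eta^3)$, the law of $(a_k)_{k\in R}$ given $\boldsymbol\lambda$ has density at most $1+o(1)$ with respect to $\bigotimes_{k\in R}\mathcal N(0,\sigma_k^2)$. Consequently*

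$$\sum_ka_k^8=O_p(n\eta^{-5}),\qquad\max_ka_k^2=O_p(\eta^{-2}\log n).$$

*(ii) If $\theta=1+\eta$ and $\eta\to0$, then w.h.p. $\eta\le w_1^2\le4\eta$.*

*(iii) If $\theta\ge1/2$, then w.h.p. $\sum_{k\ge2}a_k^8\le n^{8/3+\xi}$ for each fixed $\xi>0$.*

*(iv) For fixed $\mathbf W$, the sum $\sum_{k\le K}w_k^2$ is nondecreasing in $\theta$.*

*Proof:* The sum in (iv) is the derivative of the convex function $\theta\mapsto\lambda_1+\dots+\lambda_K$, which proves (iv). For $z>\lambda_1^0$, we have $\lambda_1>z$ exactly when $\theta\mathbf v^T(z-\mathbf W)^{-1}\mathbf v>1$.

(i) This criterion and Lemma 1 at $t=1-\eta/2$ give $\lambda_1\le2+\eta^2/2$ w.h.p. The bounds on $\sigma_k^2$ follow. By interlacing, (3) also holds with $\lambda_k$ in place of $\lambda_k^0$.

By (4), $\mathbf a$ has the law of independent $\mathcal N(0,\sigma_k^2)$ variables conditioned on their squares summing to $n$. Before conditioning, that sum has variance $\mathcal V\asymp n/\eta$ and mean $n+o(\sqrt{\mathcal V})$. Also $\max_k\sigma_k^4=o(\mathcal V)$.

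Split the terms into eight groups of nearly equal variance. This shows that the characteristic function of the standardized sum is bounded in modulus by $(1+cx^2)^{-2}$. By Fourier inversion, its density converges uniformly to the normal density. The same is true after deleting $R$, which changes the variance by $o(\mathcal V)$.

The required density ratio is at most the supremum of the density of the reduced sum, divided by the density of the full sum at $n$. It is therefore at most $1+o(1)$. The last two bounds follow from the case $|R|=1$ and $\sum_k\sigma_k^8\le4\eta^{-4}\sum_k\sigma_k^4$.

(ii) Apply the criterion at $t=1-(1\pm c)\eta$ for arbitrarily small $c$. It gives $\lambda_1=2+(1+o_p(1))\eta^2$. By convexity, $w_1^2$ lies between the difference quotients of $\lambda_1$ on $[1+\eta/2,1+\eta]$ and on $[1+\eta,1+2\eta]$.

(iii) The eigenvalue equation gives $w_k^{-2}=\theta^2\sum_j\omega_j^2/(\lambda_k-\lambda_j^0)^2$. W.h.p. every run of $n^\xi$ consecutive indices contains a $j$ with $\omega_j^2\ge1/(2n)$. For $k\ge2$ and $|j-k|\le n^\xi$, rigidity and interlacing give $|\lambda_k-\lambda_j^0|\le Cn^{2\xi-2/3}\hat k^{-1/3}$. Thus $a_k^2\le Cn^{4\xi}(n/\hat k)^{2/3}$. Sum the fourth powers and decrease $\xi$. $\square$

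#### 3.2.1 Eigenvector distribution under $\mathcal H_1$

Let $R$ be a fixed set of at most $n/2$ indices. In (P) put $I=R^c$. In (S) assume $R\cap E=\emptyset$ and put $I=(R\cup E)^c$. Let $Q_k$ be the law of $T_k$ when $\mathbf u_k\sim\varpi$.

**Condition 1** $\ 0\le\theta\le2$, $\ n^\kappa\le m\le n$, $\ \mathbf v$ is any unit vector with $\|\mathbf v\|_\infty^2\le1/m$, and (2) holds.

**Condition 2** $\ \sum_{k\in I}a_k^8=o_p(m^2n)$.

**Condition 3** $\ \max_{k\in I}a_k^2=o_p(m/\log n)$.

*Discussion of the Conditions:* Condition 2 determines the boundary. The entries of $\mathbf u_k$ on $S$ are shifted by $a_k/\sqrt m$ standard deviations. Normalization hides the effect of this shift on the second moment of the profile. The fourth moment moves by about $a_k^4/(m\sqrt n)$ standard deviations, and Condition 2 asks that the squares of these shifts have a small sum. The next theorem shows that no other feature of the profiles then carries information.

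**Theorem 3** *Under Conditions 1–3, the law of $(\boldsymbol\lambda,\mathbf U_R,(T_k)_{k\in I})$ is within $o(1)$ in total variation of*

$$\mathrm{Law}(\boldsymbol\lambda,\mathbf U_R)\otimes\bigotimes_{k\in I}Q_k .$$

*Proof:* We use Lemmas 3–5, which are proved below.

Since $\varepsilon n\ge\Gamma\log^2n$, Conditions 2 and 3 give $\max_Ia_k^2=o_p(M/\log n)$. So there are $\iota\to0$ and an event $\mathcal G$ of probability $1-o(1)$, determined by $(\boldsymbol\lambda,\mathbf w)$, on which

$$\|\boldsymbol{\mathcal A}\|\le5,\qquad\sum_Ia_k^8\le\iota\Gamma^4,\qquad\max_Ia_k^2\le\iota M/\log n .$$

By Lemma 3 we may also require $\sum_Ew_k^2\ge c_0\varepsilon$ in (S), and $\sum_Iw_k^2\ge2c_0$ in (P), for an absolute $c_0>0$. Condition on $(\boldsymbol\lambda,\mathbf w)\in\mathcal G$. Call $F\subset R^c$ *heavy* if $|F|\ge\varepsilon n/4$ and $\sum_Fw_k^2\ge c_0\varepsilon$.

In (S) put $X_k=T_k$. In (P) obtain $X_k$ by running the Brownian motion from $\mathbf u_k$ for half of its time and then applying an independent uniform signed permutation. The *reference law* of $X_k$ is its law when $\mathbf u_k\sim\varpi$.

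Let $\mathcal D(F)$ be the expected relative entropy of the law of $(X_k)_{k\in I\setminus F}$ given $\mathbf U_R$, with respect to the product of the reference laws. Let $\mathcal D_k(F)$ be the corresponding quantity for the single variable $X_k$, given all columns outside $F\cup\{k\}$. The chain rule and convexity give

$$\mathcal D(F)\le\sum_{k\in I\setminus F}\mathcal D_k(F).$$

For heavy $F$, Lemma 5 bounds this by

$$\Delta:=C\Big(\frac1{m^2}+\iota+\frac1{\varepsilon^2n}\Big)+\sum_{k\in I}\Psi_k(w_k).$$

Lemma 3 for singletons and Lemma 5 give

$$\mathbb E[1_{\mathcal G}\Psi_k(w_k)]\le Ce^{(10\iota-c)M/\log n}\le n^{-2}.$$

Hence $\mathbb E[1_{\mathcal G}\Delta]\to0$.

In (S) take $F=E$ and apply Pinsker's inequality.

In (P), Brownian motion commutes with signed permutations. So $T_k$ can be generated by running $X_k$ for the remaining half of the time and taking the profile. By Lemma 4, the expected relative entropy of $(T_k)_{k\in I}$ given $\mathbf U_R$ is at most $\mathbb E_F\mathcal D(F)$. Here $F$ contains each index of $I$ independently with probability $\varepsilon$.

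Since $\max_Iw_k^2\le\iota\varepsilon/\log n$, Chernoff's inequality shows that $F$ is heavy with probability at least $1-n^{-4}$. For every $F$, the eigenvalue bound in Lemma 4 and $D\le\log(1+\text{chi-square divergence})$ give

$$\mathcal D_k(F)\le\log\sum_{\ell\ge0}\binom{n+\ell-1}{\ell}(1-\varepsilon)^\ell=n\log(1/\varepsilon).$$

Thus $\mathbb E_F\mathcal D(F)\le\Delta+o(1)$, and Pinsker's inequality finishes the proof. $\square$

**Lemma 3** *Let $\theta\le2$, and condition on $\boldsymbol\lambda$ with $\|\boldsymbol{\mathcal A}\|\le5$. For a fixed set $F$ of size $r$, let $Z=\sum_Fw_k^2$. The law of $Z$ has density at most $2e^{10nz+20r}$ at $z$, relative to its law under $\varpi$. Moreover $\mathbb P(Z\le cr/n)\le2e^{-r}$ for an absolute $c>0$.*

*Proof:* Under $\varpi$, $Z$ is independent of the directions of $\mathbf w_F$ and $\mathbf w_{F^c}$. For fixed directions the exponent in (4) is $10n$-Lipschitz in $Z$, and hence so is the logarithm of the density. Since $\varpi(Z\le2r/n)\ge1/2$, the density is at most $2$ somewhere on $[0,2r/n]$. This proves the first claim. The second follows from the bound $\varpi(Z\le cr/n)\le(ec)^{r/2}$ of [16]. $\square$

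**Lemma 4** *Let $\mathsf N$ be the transition kernel of half of the Brownian motion in (P). Its squared eigenvalue on harmonics of degree $\ell$ is at most $(1-\varepsilon)^\ell$. For any joint law $\mu$ of unit vectors indexed by $I$,*

$$D(\mu\mathsf N^{\otimes I}\,\|\,\varpi^{\otimes I})\le\mathbb E_F\,D(\mu_{I\setminus F}\,\|\,\varpi^{\otimes(I\setminus F)}),$$

*where $F$ contains each index independently with probability $\varepsilon$.*

*Proof:* The kernel $\mathsf N$ is the heat kernel at the time $t$ with $e^{-2t(n-1)}=1-\varepsilon$. Its eigenvalues are $e^{-t\ell(\ell+n-2)}$, which gives the first claim. The sharp logarithmic Sobolev inequality on the sphere [17] gives $D(\nu\mathsf N\|\varpi)\le(1-\varepsilon)D(\nu\|\varpi)$ for all $\nu$.

Apply this to one coordinate $X$, conditionally on the remaining coordinates $Z$. If $X'$ is the output, the chain rule gives

$$D(X',Z)\le\varepsilon D(Z)+(1-\varepsilon)D(X,Z),$$

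where each entropy is relative to the product uniform law. Repeat for every coordinate. This is the argument of [12, 13]. $\square$

**Lemma 5** *On $\mathcal G$, for every heavy $F$ and every $k\in I\setminus F$,*

$$\mathcal D_k(F)\le C\Big(\frac{1+a_k^8}{\Gamma^4}+\frac1{\varepsilon^2n^2}\Big)+\Psi_k(w_k).$$

*Here $\Psi_k\ge0$ is a deterministic even function that does not depend on $F$, and $\mathbb E\Psi_k(\zeta_n)\le e^{-cM/\log n}$.*

To prove Lemma 5 we need two estimates on spherical harmonics. We first recall some standard facts [18].

Let $\mathcal S_\ell$ be the space of real harmonic homogeneous polynomials of degree $\ell$ on $\mathbb R^n$, and let $N_\ell$ be its dimension. For a function on a sphere, $\|\cdot\|$ is the $L^2$-norm under the uniform law.

The Fischer norm is defined by $\|\sum c_\alpha x^\alpha\|_*^2=\sum\alpha!\,c_\alpha^2$. It is rotation invariant, and it makes harmonic polynomials orthogonal to multiples of $\|\mathbf x\|^2$. For a harmonic of degree $\ell$ in $N$ variables,

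$$\|\phi\|_*^2=[N]_\ell\|\phi\|^2,\qquad[N]_\ell=N(N+2)\cdots(N+2\ell-2).$$

The normalized zonal polynomial in $N$ variables is

$$C_p^N(x)=\mathbb E\big(x+i\sqrt{1-x^2}\,\zeta_{N-1}\big)^p. \tag{5}$$

Its mean square on the sphere is the reciprocal of the dimension of the harmonics of degree $p$.

For a function $\psi$ on the sphere, let $\psi_{s,j}$ be the degree $j$ component of $\boldsymbol\omega\mapsto\psi(s\mathbf v+\sqrt{1-s^2}\,\boldsymbol\omega)$, where $\boldsymbol\omega$ ranges over the unit sphere of $\mathbf v^\perp$. Keeping this component on every slice defines an orthogonal projection $\Pi_j$, and

$$\|\Pi_j\psi\|^2=\mathbb E\|\psi_{\zeta_n,j}\|^2.$$

The projection $\Pi_j$ preserves each $\mathcal S_\ell$. For $\phi\in\mathcal S_\ell$ we have $\phi=\sum_{j\le\ell}\Pi_j\phi$. With $p=\ell-j$ and $\mathbf y\perp\mathbf v$,

$$\Pi_j\phi(x_0\mathbf v+\mathbf y)=\mathbb E\big(x_0+i\|\mathbf y\|\zeta_{n-1+2j}\big)^p\;Y_j(\mathbf y), \tag{6}$$

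where $Y_j$ is a harmonic of degree $j$ on $\mathbf v^\perp$.

Let $g$ be a uniform signed permutation and $q=\langle\mathbf v,g\mathbf v\rangle$. Define $\Lambda_p$ as the least constant such that

$$\mathbb E_g\,\psi(g\mathbf v)^2\le\Lambda_p\|\psi\|_*^2\quad\text{for all }\psi\in\mathcal S_p.$$

**Lemma 6** *We have $\Lambda_p\le N_p\,\mathbb E|C_p^n(q)|/[n]_p$. Also, for $0<x\le m/4$,*

$$x^p\Lambda_p\le C\,(x/\Gamma)^{\min(p,4)}\,e^{4(x/\Gamma)^4}. \tag{7}$$

*Proof:* Suppose that evaluation is represented in a Hilbert space as $\psi(\mathbf x)=\langle\psi,F_{\mathbf x}\rangle$, with $\langle F_{\mathbf x},F_{\mathbf x'}\rangle=k(\langle\mathbf x,\mathbf x'\rangle)$. Schur's test for the Gram matrix on the orbit of $\mathbf v$ then gives

$$\mathbb E_g\psi(g\mathbf v)^2\le\mathbb E|k(q)|\,\langle\psi,\psi\rangle.$$

The zonal kernel $N_pC_p^n$ gives the first claim. The Fischer kernel gives

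$$\Lambda_p\le\mathbb E|q|^p/p!. \tag{8}$$

Next we bound the moment generating function of $q$. Average over the signs, and then use negative association of random permutations [19]. Since $\sum_iv_i^{2h}\le m^{1-h}$ for $h\ge1$,

$$\mathbb Ee^{xq}\le\prod_i\frac1n\sum_j\cosh(xv_iv_j)\le\exp\Big(\frac{m^2}n\big(\cosh(x/m)-1\big)\Big). \tag{9}$$

*Case $m<\sqrt n$.* For $p\ge2$ we have $|y|^p/p!\le\cosh y-1$. So (8) and (9) give $m^p\Lambda_p\le2m^2/n$, which proves (7) for $p\ge4$. The same bound gives $\mathbb Eq^4\le48/\Gamma^4$. With (8) and Hölder's inequality, this proves (7) for $p<4$.

*Case $m\ge\sqrt n$.* We use a third kernel, which cancels the variance of $q$. For $x\le m/2$ put $h=x/n$ and $t^2=x(1-h^2)$. By harmonicity, $t^p\psi(\mathbf x)$ is the mean of $\psi$ under $\mathcal N(t\mathbf x,(1-h)\mathbf I)$.

Work in $L^2$ of the standard Gaussian measure, where the norm of $\psi$ equals $\|\psi\|_*$. For unit vectors $\mathbf x,\mathbf x'$ with inner product $q$, the densities of these Gaussian laws have inner product $(1-h^2)^{-n/2}e^{x(q-h)}$. By (9),

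$$t^{2p}\Lambda_p\le\exp\Big(\frac{x^2}{2n}+\frac{x^4}{2n^3}-\frac{x^2}n+\frac{x^2}{2n}+\frac{x^4}{12m^2n}\Big)\le e^{(x/\Gamma)^4}.$$

Since $t^2\ge3x/4$, we obtain $x^p\Lambda_p\le e^{4(x/\Gamma)^4}$ for all $x\le m/4$. This proves (7) when $x\ge\Gamma/4$. For smaller $x$, use the bound at $\Gamma/4\le m/4$ to get $x^p\Lambda_p\le e\,(4x/\Gamma)^p$. $\square$

Put $L=\lfloor c_1M\rfloor$ and $J=\lfloor L/(20\log n)\rfloor$, where $c_1$ is a small absolute constant.

**Lemma 7** *Let $\phi\in\mathcal S_\ell$ be symmetric with $\|\phi\|=1$, and let $p=\ell-j\ge0$.*

*(i) If $\ell\le n$, then $\|\phi_{s,j}\|^2\le8^\ell(ns^2+2\ell)^p\Lambda_p$.*

*(ii) If $\ell>L$ and $j\le J$, then $\|\Pi_j\phi\|^2\le e^{-L/4}$.*

*Proof:* By (6), the restriction of $\partial_{\mathbf v}^p\phi$ to $\mathbf v^\perp$ is $p!\,Y_j$ plus a multiple of $\|\mathbf y\|^2$. Therefore

$$\|Y_j\|_*^2\le\frac{\|\partial_{\mathbf v}^p\phi\|_*^2}{p!^2}=\sum_{|\alpha|=j}\frac{(\partial^\alpha\phi)(\mathbf v)^2}{\alpha!}.$$

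Since $\phi$ is symmetric, the middle expression is unchanged when $\mathbf v$ is replaced by $g\mathbf v$. Average over $g$. Each $\partial^\alpha\phi$ lies in $\mathcal S_p$, and $\sum_{|\alpha|=j}\|\partial^\alpha\phi\|_*^2/\alpha!=\binom\ell j\|\phi\|_*^2$. We obtain

$$\|Y_j\|^2\le\binom\ell j\frac{[n]_\ell}{[n-1]_j}\,\Lambda_p. \tag{10}$$

(i) By (6), $\phi_{s,j}=C_p^{n+2j}(s)(1-s^2)^{j/2}Y_j$. By (5) and Minkowski's inequality,

$$C_p^{n+2j}(s)^2\le\Big(\frac{ns^2+2p}{n-1}\Big)^p.$$

Combine this with (10), using $\binom\ell j\le2^\ell$, $[n]_\ell\le(3n)^\ell$ and $[n-1]_j\ge(n-1)^j$.

(ii) Suppose first that $\ell\le n^2$. Weighting the law of $\zeta_n$ by $(1-s^2)^j$ gives the law of $\zeta_{n+2j}$, times a factor at most one. Dimensions of harmonics increase with the number of variables, so $\|\Pi_j\phi\|^2\le\|Y_j\|^2/N_p$. By (10) and Lemma 6,

$$\|\Pi_j\phi\|^2\le\big(\ell(n+2\ell)\big)^j\,\mathbb E|C_p^n(q)|\le e^{L/4}\,\mathbb E|C_p^n(q)|.$$

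Khintchine's inequality gives $\|q\|_{L^h}\le\sqrt{h/m}$. The base of the power in (5) has modulus at most one, and $p\ge L/2$. Hence, for small $c_1$,

$$\mathbb E|C_p^n(q)|\le\mathbb E\big(|q|+|\zeta_{n-1}|\big)^{L/2}\le e^{-L/2}.$$

Now suppose that $\ell>n^2$. Let $\mathbf z=\mathbf e+i\mathbf e'$, where $(\mathbf e,\mathbf e')$ is a uniform orthonormal pair, and put $X=|\mathbf v^T\mathbf z|^2$. On $\mathcal S_\ell$ define the quadratic forms

$$\mathcal Q(\psi)=\mathbb E|\psi(\mathbf z)|^2,\qquad\mathcal Q_{\mathbf v}(\psi)=\mathbb E\big[|\psi(\mathbf z)|^2\,1_{X\ge1/2}\big].$$

By irreducibility, $\mathcal Q$ is a positive multiple of $\|\cdot\|^2$. The form $\mathcal Q_{\mathbf v}$ is invariant under the orthogonal group of $\mathbf v^\perp$. The components $\Pi_j\phi$ lie in inequivalent representations of that group, so $\mathcal Q_{\mathbf v}(\phi)=\sum_j\mathcal Q_{\mathbf v}(\Pi_j\phi)$. Symmetry of $\phi$ and Hoeffding's inequality for the random signs give

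$$\mathcal Q_{\mathbf v}(\phi)=\mathbb E_g\mathcal Q_{g\mathbf v}(\phi)\le4e^{-m/8}\mathcal Q(\phi).$$

It remains to show that $\mathcal Q_{\mathbf v}(\Pi_j\phi)\ge\frac12\mathcal Q(\Pi_j\phi)$, since then $\|\Pi_j\phi\|^2\le8e^{-m/8}\le e^{-L/4}$.

Write $\mathbf z=z_0\mathbf v+\mathbf y$. Since $\mathbf y^T\mathbf y=-z_0^2$, the polynomial (6) evaluated at $\mathbf z$ is a constant times $z_0^pY_j(\mathbf y)$. The average of $|Y_j(\mathbf y)|^2$ over orthogonal maps of $\mathbf v^\perp$ is a linear combination of the invariants

$$(\mathbf y^T\bar{\mathbf y})^{j-2h}\,|\mathbf y^T\mathbf y|^{2h}=(2-X)^{j-2h}X^{2h}.$$

It is thus a polynomial $P(X)$ of degree at most $j$, nonnegative on $[0,1]$. Under the weight $|\Pi_j\phi(\mathbf z)|^2$, the variable $X$ has density proportional to $x^p(1-x)^{n/2-2}P(x)$.

Expansion in Legendre polynomials on $[3/4,7/8]$ gives $\max_{[0,1]}P\le C^{j+1}\int_{3/4}^{7/8}P$. So the mass of $[0,1/2]$ is at most $(2/3)^p8^{n/2}C^{j+1}$ times the mass of $[3/4,7/8]$. This factor is less than one, because $p\ge n^2/2$ and $j\le n$. $\square$

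*Proof of Lemma 5:* Write $s=w_k$, $a=a_k$ and $r=|F|$. Let $\nu$ be the conditional law of $\mathbf u_k$ given the columns outside $F\cup\{k\}$. All expectations in Steps 1–3 are conditional on $(\boldsymbol\lambda,\mathbf w)$.

*Step 1: two conditional copies.* Let $\mathcal W$ be the span of the columns in $F\cup\{k\}$, and let $\tilde{\mathbf v}$ be the normalized projection of $\mathbf v$ onto $\mathcal W$. Under $\nu$, the component of $\mathbf u_k$ along $\tilde{\mathbf v}$ is

$$\tilde s=s\Big/\Big(s^2+\sum_{l\in F}w_l^2\Big)^{1/2}.$$

The remaining part has a uniform direction in the $r$-dimensional space $\mathcal W\cap\mathbf v^\perp$.

Draw $\mathbf u,\mathbf u'$ independently from $\nu$. Let $\boldsymbol\omega,\boldsymbol\omega'$ be their normalized projections onto $\mathbf v^\perp$. Then $\langle\boldsymbol\omega,\boldsymbol\omega'\rangle$ has the law of $\delta+(1-\delta)\zeta_r$, where

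$$0\le\delta=\frac{\tilde s^2-s^2}{1-s^2}\le\frac{a^2}{c_0\varepsilon n}=o(1).$$

After averaging over the conditioned columns, the law of $(\boldsymbol\omega,\boldsymbol\omega')$ is orthogonally invariant in $\mathbf v^\perp$. For bounded Borel $\psi$, the Funk–Hecke formula gives

$$\mathbb E\,\nu(\psi)^2=\sum_{j\ge0}\gamma_j\|\psi_{s,j}\|^2,\qquad\gamma_j=\mathbb E\,C_j^{n-1}(\langle\boldsymbol\omega,\boldsymbol\omega'\rangle). \tag{11}$$

Here $|\gamma_j|\le1$. By (5),

$$|\gamma_j|\le\big(\delta+3\sqrt{h/r}\big)^h\qquad\text{for }1\le h\le j. \tag{12}$$

*Step 2: reduction to symmetric functions.* Relative entropy is at most the chi-square divergence. Thus $\mathcal D_k(F)\le\sum_\alpha\mathbb E\nu(\psi_\alpha)^2$ for the following functions $\psi_\alpha$.

- In (S), they form an orthonormal basis of the centered functions of $f_k$. Values of $f_k$ with zero $\varpi$-probability almost surely do not occur.
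- In (P), they are the functions $\mathsf N\phi$, where $\phi$ runs over an orthonormal basis of nonconstant symmetric harmonics.

In both cases they are symmetric, centered, orthogonal, and of norm at most one.

Symmetric polynomials are functions of $x_1^2,\dots,x_n^2$. So the dimension $d_\ell$ of the symmetric part of $\mathcal S_\ell$ is zero for odd $\ell$, and otherwise at most the number of partitions of $\ell/2$. Hence $d_\ell\le e^{2\sqrt\ell}$. Also $d_2=0$, because $\|\mathbf x\|^2$ is not harmonic.

It follows that $B=\sum_\alpha\|\psi_\alpha\|^2$ is at most $e^{C/\varepsilon}$ in (P), and at most $2^{M/\log^2n}$ in (S). By (2), $\log B=o(M/\log n)$ in both cases.

Write $\psi_\alpha=\psi_\alpha^-+\psi_\alpha^+$, where $\psi_\alpha^-$ is the projection onto degrees at most $L$. Bessel's inequality gives

$$\mathcal D_k(F)\le2\sum_{\ell=4}^L\sum_\phi\mathbb E\nu(\phi)^2+2\sum_\alpha\mathbb E\nu(\psi_\alpha^+)^2, \tag{13}$$

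where $\phi$ runs over an orthonormal basis of the symmetric part of $\mathcal S_\ell$.

*Step 3: low degrees.* For $4\le\ell\le L$ put

$$x=100(a^2+2\ell),\qquad\beta=100\big(\delta+3\sqrt{\ell/r}\big).$$

For small $c_1$ we have $x\le m/4$ and $\beta\le1$. Since $a^8\le\Gamma^4$ and $\ell^3\le c_1^3\Gamma^4$, we also have $4(x/\Gamma)^4\le C+\ell$. By (12), Lemma 7(i) and (7),

$$|\gamma_j|\,\|\phi_{s,j}\|^2\le(0.08)^\ell\beta^jx^p\Lambda_p\le C4^{-\ell}\beta^j(x/\Gamma)^{\min(p,4)}\le C4^{-\ell}\big(\beta^4+(x/\Gamma)^4\big).$$

The last step uses $j+p\ge4$. Sum over $j$, $\phi$ and $\ell$, using (11) and $d_\ell\le e^{2\sqrt\ell}$. The first term of (13) is then at most

$$C\big(\delta^4+r^{-2}+(1+a^8)\Gamma^{-4}\big).$$

Finally, $\delta^4\le Ca^8\Gamma^{-4}$ because $\varepsilon n\ge\Gamma$, and $r\ge\varepsilon n/4$.

*Step 4: high degrees.* By (12), $|\gamma_j|\le2^{-J}$ for $j>J$. So the second term of (13) is at most

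$$\Psi_k(s):=2\sum_\alpha\Big(\sum_{j\le J}\|(\psi_\alpha^+)_{s,j}\|^2+2^{-J}\sum_{j>J}\|(\psi_\alpha^+)_{s,j}\|^2\Big).$$

This function is even and does not depend on $F$. Each $\Pi_j$ preserves harmonic degree, so Lemma 7(ii) gives

$$\mathbb E\Psi_k(\zeta_n)\le2B\big((J+1)e^{-L/4}+2^{-J}\big)\le e^{-cM/\log n}.\qquad\square$$

*Proof of the impossibility statements in Theorem 1:* By Theorem 3 with $R=\emptyset$, it suffices to check Conditions 2 and 3 under each hypothesis. Under $\mathcal H_0$ they hold because $\mathbf w\sim\varpi$.

In (a), $\eta=1-\theta$ is admissible and $\eta^{-5}=o(m^2)$. Lemma 2(i) gives Condition 2. It also gives $\max_ka_k^2=O_p(m^{4/5}\log n)$, and hence Condition 3.

In (b), subsequences with $\theta\le1/2$ are covered by Lemma 2(i). Otherwise put $\eta=\max(\theta-1,\Gamma/(n\log n))$. This is admissible and is $o(\Gamma/n)$. Lemma 2(ii) and (iv) give $a_1^2=o_p(\Gamma)$. Lemma 2(iii) gives $\sum_{k\ge2}a_k^8=o_p(m^2n)$. So Condition 2 holds, and it implies Condition 3 because $\Gamma\le m/\log n$. $\square$

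*Proof of Theorem 2:* By Lemma 2(i), Theorem 3 applies under both hypotheses. The $T_k$ with $k\in R$ can be generated from $\mathbf U_R$. It remains to show that, after averaging over $S$, the law of $\mathbf U_R$ given $\boldsymbol\lambda$ is w.h.p. within $o(1)$ of Haar measure. This is a standard truncated second moment argument.

Assume $R\neq\emptyset$, and choose $\rho$ with $|R|\ll\rho\ll\min(m,n/m)$. Then $\rho=o(\sqrt n)$. Let $\mathcal L(\mathbf a)$ be the density of $\bigotimes_R\mathcal N(0,\sigma_k^2)$ relative to the standard Gaussian law, set to zero when $\|\mathbf a\|^2>\rho$.

For $d\in\{1,2\}$, an $|R|\times d$ block $\mathbf Z$ of $\sqrt n$ times a Haar matrix has density proportional to $\det(\mathbf I-\mathbf Z^T\mathbf Z/n)^{(n-|R|-d-1)/2}$ [20]. By Stirling's formula, its ratio to the Gaussian density is at most $1+o(1)$ everywhere. The ratio equals $1+o(1)$ when $\operatorname{tr}\mathbf Z^T\mathbf Z\le\rho$.

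By the case $d=1$ and Lemma 2(i), the function $\mathcal L(\sqrt n\,\mathbf U_R^T\mathbf v)$ approximates in $L^1$ the density of $\mathbf U_R$ given $(\boldsymbol\lambda,S)$.

Take two independent sets $S,S'$ and put $q=|S\cap S'|/m$. For $q\le c(\theta)$, the case $d=2$ bounds the Haar inner product of the two corresponding functions by

$$(1+o(1))\prod_{k\in R}\big(1-(\sigma_k^2-1)^2q^2\big)^{-1/2}.$$

For larger $q$, use $\sup\mathcal L\le e^{C\rho}$. In both cases the inner product is at most $(1+o(1))e^{C\rho q}$. Moreover,

$$\mathbb Ee^{C\rho q}\le\exp\Big(\frac{m^2}n\big(e^{C\rho/m}-1\big)\Big)\to1.$$

So the average over $S$ converges to $1$ in $L^2$.

Thus, up to $o(1)$ in total variation, the additional data are independent of $\boldsymbol\lambda$ and have the same law under both hypotheses. A test that sees only $\boldsymbol\lambda$ can simulate them. The statement on detection probability follows from [4, Theorem 1]: for fixed $\theta<1$, the law of $\boldsymbol\lambda$ under $\mathcal H_1$ is contiguous to its law under $\mathcal H_0$. $\square$

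#### 3.2.2 Distribution of $\chi_K$ under $\mathcal H_1$

We return to $\mathbf v=\mathbf 1_S/\sqrt m$. Define

$$H(x)=\frac{x^2}{m+x},\qquad\bar a^2=\frac1K\sum_{k\le K}a_k^2.$$

The function $H$ is convex and increasing on $[0,\infty)$.

**Proposition 2** *Let $m=o(n)$. The following hold with or without the noise in (P). Under $\mathcal H_0$, $\mathbb E\chi_K\ge K\mu_{(0)}$ and $\mathrm{Var}\,\chi_K\le C_*K$. Under $\mathcal H_1$, $\mathrm{Var}(\chi_K\mid\mathbf w)\le C_*K$ and*

$$\mathbb E[\chi_K\mid\mathbf w]\le K\mu_{(0)}+\frac K{\sqrt n}\big(C-cH(\bar a^2)\big).$$

*Proof:* The map $\mathbf O\mapsto\sum_{k\le K}\|\mathbf O\mathbf u_k\|_1$ is $\sqrt{nK}$-Lipschitz in the Frobenius norm. The Poincaré inequality on $SO(N)$ has constant $C/N$ [20]. Apply it to all rotations under $\mathcal H_0$, and to rotations of $\mathbf v^\perp$ under $\mathcal H_1$. This bounds both variances.

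The heat semigroup does not increase geodesic Lipschitz constants. Its local Poincaré inequality [21] shows that the noise adds variance $O(1)$ per eigenvector. So the variance bounds also hold in (P).

Let $\mathbf G\sim\mathcal N(0,\mathbf I_n)$. The null mean of one norm is $n\sqrt{2/\pi}/\mathbb E\|\mathbf G\|\ge\mu_{(0)}$.

Now let $\mathbf u=s\mathbf v+\sqrt{1-s^2}\,\boldsymbol\omega$, where $\boldsymbol\omega$ is the direction of the projection of $\mathbf G$ onto $\mathbf v^\perp$. Then $\mathbb E[\mathbf G\mid\boldsymbol\omega]=\bar r\boldsymbol\omega$ with $\sqrt{n-2}\le\bar r\le\sqrt n$. By Jensen's inequality,

$$\mathbb E\|\mathbf u\|_1\le(1+C/n)\,\mathcal E(s),\qquad\mathcal E(s):=\mathbb E\big\|s\mathbf v+\sqrt{(1-s^2)/n}\;\mathbf G\big\|_1 .$$

The function $\varrho(y)=\mathbb E|y+G_1|/\mathbb E|G_1|$ has $\varrho(0)=1$, $\varrho'(0)=0$ and $\varrho''(y)=e^{-y^2/2}$. Hence, for some $c_2>0$,

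$$\varrho(y)\le1+\frac{y^2}2-\frac{c_2y^4}{1+y^2}.$$

With $x=s^2/(1-s^2)$, this gives

$$\frac{\mathcal E(s)}{\mu_{(0)}}=\frac{1+\frac mn\big(\varrho(\sqrt{nx/m})-1\big)}{\sqrt{1+x}}\le\frac{1+x/2-c_2H(nx)/n}{\sqrt{1+x}}.$$

If $x\le2c_2$, then $c_2H(nx)/n\ge x^2/4$ for large $n$, while $\sqrt{1+x}\ge1+x/2-x^2/8$. The ratio is then at most $1-cH(ns^2)/n$. If $x>2c_2$, the same bound follows from $\mathcal E(s)\le\sqrt m+\mu_{(0)}\sqrt{1-s^2}$ and $H(ns^2)\le n$. In both cases

$$\mathbb E\|\mathbf u\|_1\le\mu_{(0)}+\big(C-cH(ns^2)\big)/\sqrt n .$$

In (P), the overlap $\langle\tilde{\mathbf u}_k,\mathbf v\rangle$ has conditional mean $(1-\varepsilon)w_k$, and the direction in $\mathbf v^\perp$ is still uniform. Convexity of $s\mapsto H(ns^2)$ gives the same bound with a smaller $c$. Sum over $k$ and use the convexity of $H$. $\square$

*Proof of the success statements in Theorem 1:* Rounding increases $\chi_K$ by at most one. By Proposition 2 and Chebyshev's inequality, the false alarm probability is at most $p_{FA}$. The detection probability tends to one provided that

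$$\sqrt{K/n}\;H(\bar a^2)\to\infty\quad\text{in probability.} \tag{14}$$

By Lemma 2(iv), it suffices to verify (14) at a smaller value of $\theta$.

(a) Put $\eta=\max(1-\theta,\ m^{-2/5}/\log n)$ and work at strength $1-\eta$. Then $\eta$ is admissible and $\eta=o(m^{-2/5})$. Therefore

$$\eta^{3/2}H(\eta^{-2})\ge\tfrac12\min\big(\eta^{-5/2}/m,\ \eta^{-1/2}\big)\to\infty.$$

Choose $K\to\infty$ with $K/(n\eta^3)\to0$ so slowly that $\sqrt{K/n}\,H(\eta^{-2})\to\infty$. By rigidity, w.h.p. $\lambda_K\ge\lambda_K^0\ge2-\eta^2$. So $\sigma_k^2\ge\eta^{-2}/2$ for all $k\le K$. Lemma 2(i) and the law of large numbers give $\bar a^2\ge\eta^{-2}/3$ w.h.p. This proves (14).

(b) Put $\eta=\min(\theta-1,\ \Gamma\log n/n)$ and work at strength $1+\eta$. By Lemma 2(ii), w.h.p. $a_1^2\ge n\eta\gg\Gamma$. Since $\Gamma^2=m\sqrt n$ and $\Gamma\ge\sqrt n$,

$$H(a_1^2)/\sqrt n\ge\tfrac12\min\big(a_1^4/\Gamma^2,\ a_1^2/\sqrt n\big)\to\infty.\qquad\square$$

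## 4 An Example: the Gaussian hidden clique

The hidden clique model of [4] has $\theta=m/\sqrt n$. Write $m=\sqrt n-d$ with $0\le d\le\sqrt n/2$. Throughout this range $\lambda_1=2+O_p(n^{-2/3})$, so there is no outlier. The critical window of the top eigenvalue is $d=O(n^{1/6})$ [22]. We may take $\varepsilon$ of order $n^{-1/2}\log^2n$, and our results give the following.

| Test | Succeeds if | Powerless if |
|---|---|---|
| Threshold on $\|\mathbf u_1\|_1$, as in [1] | $d\ll n^{1/4}$ | $d\gg n^{1/4}\sqrt{\log n}$ |
| Best localization test, attained by $\chi_K$ | $d\ll n^{3/10}$ | $d\gg n^{3/10}$ |

The second row is Theorem 1(a). For the first row, Lemma 2(i) and rigidity show that $a_1^2$ is of order $\eta^{-2}$ in probability at strength $1-\eta$, for admissible $\eta$. Success follows from (14) with $K=1$ and Lemma 2(iv). Failure follows from Theorem 3 in case (S) with $I=\{1\}$, taking the decision itself as a one-bit score.

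By comparison, message passing finds the hidden set whenever $m\ge(1+c)\sqrt{n/e}$ [23]. For $m/\sqrt n$ fixed in $(e^{-1/2},1)$ the problem is therefore efficiently solvable. Yet by Theorem 2, the eigenvalues, the localization data and any $o(\sqrt n)$ prescribed eigenvectors together allow no reliable test.

## 5 Conclusions and Future Work

In Gaussian noise, eigenvector localization can detect a subgraph that produces no outlying eigenvalue. For $n^\kappa\le m\le n^{5/6-\kappa}$ and the observation models (P) and (S), it does so only within a margin of order $m^{-2/5}$ below the spectral threshold. Pooled $L^1$-norms attain that margin. At any fixed strength below the threshold, the same data add nothing to the eigenvalues.

We have not treated sizes $m=n^{5/6+o(1)}$, or the limiting power on the boundary itself. The smallest loss $\varepsilon$ for which Proposition 1 holds is also unknown. The main open case is that of ER graphs, since our proof uses rotation invariance. We expect the same boundary for dense graphs. In sparse or degree-heterogeneous graphs, such as those in [3], vertex degrees affect the eigenvector profiles, and the answer may be different.
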